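\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Smoothing of Kinks in a Multidimensional Principal--Agent Problem with Superquadratic Power-Type Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the degenerate Hamilton--Jacobi--Bellman equation of a multidimensional principal--agent model creates regularity or only inherits it. The effort cost is separable, has convex and log-concave marginal costs, and behaves in task $j$ like a power $p_j>2$ near zero effort. The principal has bounded absolute risk aversion. The agent's utility and the liquidation function are only assumed concave, with slopes bounded above and away from zero, so both may have kinks. We prove that the value function is nevertheless locally in $W^{2,1}_\infty$ before the terminal time $T$. Its second derivative in the promised utility is locally $O((T-t)^{-\kappa})$, where $\kappa=(2p-3)/(2p-4)$ and $p=\max_jp_j$. This rate is attained at every kink of the agent's utility: for almost every output level, the rescaled second derivative converges weakly to a multiple of a Student density. Examples with cost $\lambda^p/p$ show that no power rate holds for $p=2$, and that a kink can persist for $1<p<2$. The main tool is a pinching estimate for the mixed derivatives.
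\end{abstract}

\section{Introduction}

A principal who cannot see her agent's effort has to pay him according to output. In the continuous-time model of Holmstr\"om and Milgrom \cite{HM}, effort is the drift of a Brownian output. Sannikov \cite{San} and Cvitani\'c et al.\ \cite{CPT} reduce the choice of a contract to a control problem. In the setting considered here, its states are the output $x\in\R^d$ and the utility $y$ promised to the agent. These $d+1$ states are driven by $d$ Brownian motions, and the control enters the volatility of $y$. The Hamilton--Jacobi--Bellman (HJB) equation is therefore fully nonlinear and degenerate.

Several recent papers obtain regularity in spite of this. For quadratic cost and limited liability, Bovo et al.\ \cite{BDV} prove interior smoothness in a model that reduces to one state variable. For quadratic cost and $d=1$, Chen et al.\ \cite{CQQ} construct a classical solution from $C^5$ utilities. They also show that H\"ormander's condition fails, so the usual smoothing theory is unavailable. The work closest to ours is that of Qian and Qiao \cite{QQ}. They prove local $W^{2,1}_\infty$ regularity in every dimension for a class of separable costs modelled on $\sum_j\lambda_j^p/p$ with $p>2$.

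The proof in \cite{QQ} carries second-derivative bounds backward from the terminal time. It assumes such bounds for the liquidation function and for the inverse of the agent's utility, and its bounds on effort depend on them. This excludes a loss-averse agent, whose utility has a kink at a reference income (see de Meza and Webb \cite{dMW}). It also excludes an agent who faces tax brackets, and a liquidation value containing a term $\min_jx_j$. The general theory does not cover these cases. The second-derivative estimates for degenerate Bellman equations in Krylov \cite{Kry} start from second-derivative bounds on the data. The differentiability results of Federico et al.\ \cite{FFR} start from semiconvexity, which is exactly what a concave kink destroys. Moreover, the principal can freeze the promised utility at a kink by asking for no effort. It is thus not clear whether a kink in the agent's preferences ever leaves the principal's value function.

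In this paper, we show that it leaves immediately when the cost is superquadratic at zero effort. We keep the convexity and log-concavity of marginal costs assumed in \cite{QQ}, and require the cost of task $j$ to behave like $\lambda^{p_j}$ near zero, with $p_j>2$. We also keep the concavity of the data, the bounds on their slopes, and the bound on the principal's risk aversion. We drop all second-order regularity of the agent's utility and of the liquidation function. Theorem \ref{thm:main} shows that the value function $w$ is locally in $W^{2,1}_\infty$ for $t<T$, and that for $T-t\le1$,
\[
|w_t|+|w_{xx}|+|w_{xy}|\le \frac{C|w_y|}{(T-t)^{1/2}},\qquad
|w_{yy}|\le \frac{C|w_y|}{(T-t)^{\kappa}},\qquad \kappa=\frac{2p-3}{2p-4},
\]
where $p=\max_jp_j$. The control problem has a unique optimal effort, which is bounded and is positive before $T$. Theorem \ref{thm:profile} finds the limiting shape of $w$ at a kink of the agent's utility and shows that $\kappa$ is sharp. Proposition \ref{prop:ex} shows that neither $p>2$ nor the bound on the principal's risk aversion can be dropped.

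The main difficulty lies in the mixed derivatives. After division by $|w_y|$, concavity gives $|w_{x_jy}|\le|w_{x_jx_j}|^{1/2}|w_{yy}|^{1/2}$, which involves two unbounded quantities. We prove instead that near the terminal time $|w_{x_jy}|\le C|w_{yy}|^{\eta}$, with $\eta=1/(2\kappa)<1/2$. This estimate bounds the effort from above, and it forces the effort to be small wherever $|w_{yy}|$ is large. When effort is small, the first-order condition makes $w_y$ very volatile along optimal paths. A Bernstein argument turns this volatility into decay of $|w_{yy}|$.

The regularization, the concavity argument and the comparison of first derivatives are taken from \cite{QQ}. Applying the maximum principle to a ratio with an improved exponent is in the spirit of Hamilton's pinching estimate \cite{Ham}. The profile that appears at a kink is the known source solution of the very fast diffusion equation; see Esteban et al.\ \cite{ERV}. Control problems for powers of a martingale's volatility, which lead to such nonlinear diffusions, are studied by Huesmann and Trevisan \cite{HT} and by Backhoff-Veraguas and Zhang \cite{BZ}. To our knowledge, the pinching estimate, the smoothing theorem and the convergence of $w$ to this profile are new.

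Section \ref{sec:model} sets up the model. Section \ref{sec:reg} regularizes it and proves the a priori estimates. Section \ref{sec:w} deduces the regularity of $w$, and Section \ref{sec:kink} studies $w$ at a kink. Section \ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Model setup}\label{sec:model}

We state the assumptions in Subsection \ref{sub:PA} and the control problem in Subsection \ref{sub:control}.

\subsection{Principal--agent problem}\label{sub:PA}

The output follows $dX=\lambda\,ds+\sigma\,d\B$. Here $\B$ is a $d$-dimensional Brownian motion, $\sigma$ is an invertible diagonal matrix, and the effort $\lambda$ takes values in $[0,\infty)^d$. Given a payment $\xi$ at time $T$, the agent maximizes $\E[U_A(\xi)-\int_t^Tc(\lambda)\,ds]$. The principal maximizes $\E[U_P(\ell(X_T)-\xi)]$ among contracts that give the agent the value $y$. We write $\phi=U_A^{-1}$ and fix a constant $K\ge1$.

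\begin{assumption}\label{as:cost}
The cost is $c(\lambda)=\sum_{j=1}^dc_j(\lambda_j)$, where $c_j\in C^2[0,\infty)\cap C^4(0,\infty)$ and $c_j(0)=c_j'(0)=c_j''(0)=0$. On $(0,\infty)$, the function $c_j'$ is positive, convex and log-concave. For some $p_j>2$, the quantity $\lambda^{3-p_j}c_j'''(\lambda)$ has a finite positive limit as $\lambda\downarrow0$.
\end{assumption}

\begin{assumption}\label{as:data}
The function $\ell:\R^d\to\R$ is concave and $\phi:\R\to\R$ is convex. Almost everywhere, $\phi'$ and all $\ell_{x_j}$ lie in $[1/K,K]$.
\end{assumption}

\begin{assumption}\label{as:UP}
The function $U_P\in C^2(\R)$ satisfies $U_P'>0$ and $0\le-U_P''\le KU_P'$.
\end{assumption}

\begin{remark}
Assumption \ref{as:cost} holds for $\sum_j\lambda_j^{p_j}/p_j$ with all $p_j>2$. It also holds for every cost in \cite{QQ} whose components are smooth on $[0,\infty)$ and vanish to finite order at $0$. The $C^4$ condition and the power behavior at $0$ are additional to \cite{QQ}, while the growth condition at infinity imposed there is not needed. Assumption \ref{as:data} allows a dense set of kinks. Assumption \ref{as:UP} allows a risk-neutral principal.
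\end{remark}

Dividing $x_j$ and $\lambda_j$ by $|\sigma_j|$, and changing the sign of $\B_j$ if necessary, preserves the assumptions with the same $p_j$ and a new $K$. We therefore take $\sigma=I$. Set
\begin{equation}\label{eq:exp}
p=\max_jp_j,\qquad q=\frac1{p-1},\qquad \eta=\frac{1-q}{2-q},\qquad \kappa=\frac{2-q}{2(1-q)}=\frac{2p-3}{2p-4},\qquad K_1=K^2 .
\end{equation}
Then $0<q<1$, $0<\eta<\frac12$, $(1-q)(1-\eta)=\eta$ and $\kappa\eta=\frac12$.

A constant is \emph{structural} if it depends only on $d$, $K$ and the cost. Unless stated otherwise, $C$ is a positive structural constant that may change from line to line. A subscript, as in $C_Z$, marks one further dependence.

\subsection{The associated control problem}\label{sub:control}

As in \cite{QQ}, our object is the control problem produced by the reduction in \cite{CPT}. We use the sensitivities $z_j=c_j'(\lambda_j)$ as controls and define
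\[
a_j=(c_j')^{-1},\qquad g_j=c_j\circ a_j,\qquad h_j=a_j'=\frac1{c_j''\circ a_j}.
\]
The effort is then $\lambda_j=a_j(z_j)$. Let $\B$ start from $0$ at time $t$. The state equations are
\begin{equation}\label{eq:state}
dX_j=a_j(z_j)\,ds+d\B_j,\qquad dY=\sum_jg_j(z_j)\,ds+z\cdot d\B,\qquad (X_t,Y_t)=(x,y).
\end{equation}
Let $\mathcal A$ be the set of $[0,\infty)^d$-valued processes that are progressively measurable for the filtration of $\B$ and satisfy $\E\int_t^T(|z|^2+\sum_jg_j(z_j)^2)\,ds<\infty$. Put
\[
f(x,y)=U_P(\ell(x)-\phi(y)),\qquad J(z)=\E f(X_T,Y_T),\qquad w(x,y,t)=\sup_{z\in\mathcal A}J(z).
\]
The function $f$ is concave, strictly increasing in each $x_j$ and strictly decreasing in $y$. It lies below an affine function, and $|f|$ grows at most exponentially. The HJB equation is the case $\epsilon=0$ of
\begin{equation}\label{eq:HJB}
v_t+\frac{1+\epsilon}2\Delta_xv+\sum_{j=1}^d\sup_{z_j\ge0}\Big\{z_jv_{x_jy}+\frac{z_j^2}2v_{yy}+a_j(z_j)v_{x_j}+g_j(z_j)v_y\Big\}=0,\qquad v(\cdot,T)=f .
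\end{equation}
The next lemma collects the properties of the cost used in the estimates.

\begin{lemma}\label{lem:cost}
(1) The function $a_j$ is concave and $g_j$ is convex. On $(0,\infty)$ we have $g_j'=zh_j$, $|h_j'|+g_j''>0$ and $K_1a_j-g_j\le C$. Also, $h_j(0+)=\infty$.

(2) For $0<z\le Z$,
\[
h_j\le C_Zz^{q-1},\qquad h_j^2+h_j^{1/\eta}\le C_Z\big(|h_j'|+g_j''\big).
\]
If $p_j=p$, then $h_j\ge z^{q-1}/C$ on $(0,1]$.
\end{lemma}

\section{Model regularization}\label{sec:reg}

We call the data \emph{regular} if, in addition to the assumptions above, $\ell$, $\phi$ and $U_P$ are smooth, each derivative of $f$ of positive order is bounded, and $\sup f_y<0$. Throughout this section the data are regular and $0<\epsilon<1$. The term $\epsilon$ in \eqref{eq:HJB} corresponds to adding an independent Brownian noise $\sqrt\epsilon\,\W$ to $X$. Our aim is to find bounds that depend neither on $\epsilon$ nor on the second derivatives of $\ell$ and $\phi$.

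We write $D$ for differentiation in $(x,y)$ and set $\tau=\min\{T-t,1\}$. The function $\log U_P'(\ell-\phi)$ has a structural Lipschitz constant. Let $\log\omega$ be its convolution with a fixed mollifier. Then
\begin{equation}\label{eq:omega}
C^{-1}\omega\le U_P'(\ell-\phi)\le C\omega,\qquad |D\log\omega|+|D^2\log\omega|\le C .
\end{equation}
Parts (1)--(3) of the following lemma adapt Section 3 of \cite{QQ}.

\begin{lemma}\label{lem:reg}
Equation \eqref{eq:HJB} has a classical solution $v$ with the following properties, where $\theta=-v_y$.

(1) The derivatives $Dv$ and $D^2v$ are bounded and uniformly continuous on $\R^{d+1}\times[0,T]$. They are of class $C^{2,1}$ for $t<T$.

(2) The function $v(\cdot,t)$ is concave, $\inf\theta>0$, and $\theta/K_1\le v_{x_j}\le K_1\theta$.

(3) The maximizer $z=z(x,y,t)$ in \eqref{eq:HJB} is unique and uniformly continuous, and $Dz$ is continuous for $t<T$. At any point where $|D^2v|\le\Gamma\theta$, we have $1/C_\Gamma\le z_j\le C_\Gamma$.

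(4) If $T-t\le1$, then $\omega/C\le\theta\le C\omega$.
\end{lemma}

In the rest of this section, $a_j$, $g_j$, $h_j$ and their derivatives are evaluated at the maximizer. The linearized operator is
\[
\cL u=u_t+\frac{1+\epsilon}2\Delta_xu+\sum_j\Big(z_ju_{x_jy}+\frac{z_j^2}2u_{yy}+a_ju_{x_j}+g_ju_y\Big).
\]
Put $\nabla_j=\partial_{x_j}+z_j\partial_y$ and $\nabla u=(\nabla_1u,\dots,\nabla_du,\sqrt\epsilon\,u_x)\in\R^{2d}$. Then
\[
\cL F(u)=F'(u)\cL u+\tfrac12F''(u)|\nabla u|^2,\qquad \cL(u\tilde u)=u\cL\tilde u+\tilde u\cL u+\nabla u\cdot\nabla\tilde u .
\]
We measure derivatives relative to $\theta$ by setting
\begin{gather*}
m_j=\frac{v_{x_j}}\theta,\qquad P=-\frac{v_{yy}}\theta,\qquad Q_j=\frac{v_{x_jy}}\theta,\qquad S_j=-\frac{v_{x_jx_j}}\theta,\qquad b_j=\frac{\nabla_j\theta}\theta,\\
\cE=\frac1\theta\Big(\sum_i|\nabla v_{x_i}|^2+|\nabla v_y|^2\Big)^{1/2},\qquad r_j=m_j|h_j'|+g_j'',\qquad A_j=P+r_j>0 .
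\end{gather*}
Concavity gives $P,S_j\ge0$ and $Q_j^2\le S_jP$. The first-order condition reads
\begin{equation}\label{eq:FOC}
b_j=z_jP-Q_j=h_j(m_j-z_j).
\end{equation}

Let $e$ and $e'$ be constant directions in $\R^{d+1}$. Multiply the second equality in \eqref{eq:FOC} by $\theta$ and differentiate along $e$. This gives
\begin{equation}\label{eq:dz}
\theta A_j\,\partial_ez_j=\nabla_jv_{ey}+h_j\nabla_jv_e .
\end{equation}
Differentiating \eqref{eq:HJB} along $e$, and then along $e'$, gives
\begin{equation}\label{eq:lin}
\cL v_e=0,\qquad \cL v_{ee'}=-\sum_j\partial_{e'}z_j\,\big(\nabla_jv_{ey}+h_j\nabla_jv_e\big).
\end{equation}
In particular,
\begin{equation}\label{eq:sub}
\cL(-v_{ee})=\theta\sum_jA_j(\partial_ez_j)^2\ge0 .
\end{equation}

The following proposition is the core of the paper.

\begin{proposition}\label{prop:main}
There are structural constants $C$ and $\tau_0\in(0,1]$ such that the following hold for all regular data, all $\epsilon\in(0,1)$ and all $j$.

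(1) If $T-t\le\tau_0$, then $|Q_j|\le CP^\eta$.

(2) For all $t<T$,
\[
P\le C\tau^{-\kappa},\qquad S_j+|Q_j|+\frac{|v_t|}\theta\le C\tau^{-1/2},\qquad \frac1C\,\tau^{1/(2p_j-4)}\le a_j(z_j)\le C .
\]
\end{proposition}

The proof has six steps. In Steps 1--3 we assume that all $z_j\le Z$ on a strip $\R^{d+1}\times[t_1,T]$ with $T-t_1\le1$, and we prove the pinching estimate there. It is essential that $Z$ enters only the lower-order terms. This lets us remove the assumption in Step 4. Steps 5 and 6 derive part (2).

\begin{proof}[Proof of Proposition \ref{prop:main}]
\textbf{Step 1: Consequences of the first-order condition.}
We claim that on the strip
\begin{gather}
|b_j|\le|Q_j|+CP^\eta,\label{eq:a1}\\
h_j^2+h_j|b_j|\le C_ZA_j,\qquad b_j^2\le C_ZP\cE,\label{eq:a2}\\
h_jP/A_j\le C_\mu P^\eta+\mu|Q_j|\qquad\text{for every }\mu\in(0,1].\label{eq:a3}
\end{gather}
The constants in \eqref{eq:a1} and \eqref{eq:a3} do not depend on $Z$.

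If $b_j\le0$, then \eqref{eq:FOC} gives $|b_j|\le Q_j$. If $b_j>0$, then $z_j<m_j\le K_1$, so $b_j\le K_1h_j\le Cz_j^{q-1}$. Since also $b_j\le|Q_j|+z_jP$, we get
\[
b_j\le|Q_j|+\min\{Cz_j^{q-1},z_jP\}\le|Q_j|+(Cz_j^{q-1})^{1-\eta}(z_jP)^\eta .
\]
The powers of $z_j$ cancel, which proves \eqref{eq:a1}.

The first part of \eqref{eq:a2} follows from Lemma \ref{lem:cost}(2), because $|b_j|\le C_Zh_j$ and $r_j\ge(|h_j'|+g_j'')/K_1$. For the second part, apply the Cauchy--Schwarz inequality for the form $-D^2v/\theta$ to the vectors $(e_j,z_j)$ and $(0,1)$. This gives
\[
b_j^2\le P\cdot\frac{-\nabla_jv_{x_j}-z_j\nabla_jv_y}\theta\le(1+Z)P\cE .
\]

For \eqref{eq:a3}, suppose first that $z_j\le K_1+1/\mu$. Then $h_j\le C_\mu r_j^\eta$ by Lemma \ref{lem:cost}(2). Since $r_j^\eta P^{1-\eta}\le A_j$, we get $h_jP/A_j\le C_\mu P^\eta$. If instead $z_j>K_1+1/\mu$, then \eqref{eq:FOC} gives $Q_j\ge h_j/\mu$, and we use $P\le A_j$.

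\medskip\noindent\textbf{Step 2: An auxiliary weight.}
Let $\Psi=|Dv|^2/\omega^2$. By Lemma \ref{lem:reg}(2) and (4), $0\le\Psi\le C$. For a coordinate direction $e$, put $u=v_e/\omega$. From $\cL v_e=0$ and \eqref{eq:omega},
\[
|\nabla u-\omega^{-1}\nabla v_e|\le C_Z,\qquad |\cL u|\le C_Z(1+\cE).
\]
We sum $\cL u^2=|\nabla u|^2+2u\cL u$ over $e$ and apply Young's inequality. This gives $\cL\Psi\ge\cE^2/C-C_Z$. We also have $|\nabla\Psi|\le C\cE+C_Z$. For $s,\mu,\beta\in(0,1]$, define
\[
H_s=\mu\Psi-s\log\omega-\beta\sqrt{1+|x|^2+y^2}.
\]
Then, with constants independent of $s$, $\mu$ and $\beta$,
\begin{equation}\label{eq:H}
\cL H_s\ge\frac\mu C\,\cE^2-C_Z,\qquad |\nabla H_s|\le C\mu\cE+C_Z .
\end{equation}

\medskip\noindent\textbf{Step 3: The pinching estimate on the strip.}
Let $N=\max_i|Q_i|/P^\eta$, with $N=0$ where $P=0$. Since $Q_i^2\le S_iP$ and $\eta<\frac12$, the function $N$ is bounded and continuous. We show that
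\begin{equation}\label{eq:pinch}
N\le C_1e^{\rho\tau}\quad\text{on the strip},
\end{equation}
where $C_1$ is structural and $\rho=\rho(Z)>0$ depends in addition only on $Z$.

At $t=T$, let $\mathsf A=-U_P''/U_P'\in[0,K]$. Then $Q_i=\mathsf A\ell_{x_i}$ and $P=\mathsf A\phi'+\phi''/\phi'\ge\mathsf A/K$. Hence $N\le C$ at $t=T$.

Put $H=H_{1-\eta}$ and
\[
G=N\theta^{1-\eta}e^{H-\rho\tau}=\max_i\frac{|v_{x_iy}|}{|v_{yy}|^\eta}\,e^{H-\rho\tau}.
\]
Up to structural factors, $G$ equals $N\exp(-\beta\sqrt{1+|x|^2+y^2}-\rho\tau)$. It therefore attains its maximum on the strip. Suppose that at a maximum point we have $t<T$ and $N\ge\max\{1,C_\mu/\mu\}$, with $C_\mu$ from \eqref{eq:a3}.

Fix an index $i$ that maximizes $|Q_i|$ at this point. Write $\Xi=\nabla\log|v_{yy}|$ and $\zeta_j=\partial_yz_j$. At the maximum, $\nabla\log|v_{x_iy}|=\eta\Xi-\nabla H$. By \eqref{eq:lin},
\begin{align*}
\cL\log|v_{x_iy}|&=-\sum_j\zeta_j\Big(\eta\Xi_j-\nabla_jH+\frac{h_j\nabla_jv_{x_i}}{\theta Q_i}\Big)-\frac12|\eta\Xi-\nabla H|^2,\\
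\cL\log|v_{yy}|&=-\sum_j\zeta_j\Big(\Xi_j+\frac{h_jb_j}P\Big)-\frac12|\Xi|^2 .
\end{align*}
The terms $\zeta_j\Xi_j$ cancel when we subtract $\eta$ times the second line from the first. Since $\cL$ is nonpositive on a function at its maximum,
\begin{equation}\label{eq:max}
0\ge\frac\eta2|\Xi|^2-\frac12|\eta\Xi-\nabla H|^2+\sum_j\zeta_j\Big(\nabla_jH-\frac{h_j\nabla_jv_{x_i}}{\theta Q_i}+\eta\frac{h_jb_j}P\Big)+\cL H+\rho .
\end{equation}

By \eqref{eq:dz}, $\zeta_j=-(P\Xi_j+h_jb_j)/A_j$. The lower bound on $N$, together with \eqref{eq:a1} and \eqref{eq:a3}, gives $|b_j|\le C|Q_i|$ and $h_jP/A_j\le2\mu|Q_i|$. Using \eqref{eq:a2}, we obtain
\[
|\zeta_j|\le|\Xi|+C_Z,\qquad \frac{h_j|\zeta_j|}{|Q_i|}\le2\mu|\Xi|+C_Z,\qquad \frac{h_j|b_j\zeta_j|}P\le C_Z(|\Xi|+\cE).
\]
We insert these bounds, \eqref{eq:H} and $|\nabla_jv_{x_i}|\le\theta\cE$ into \eqref{eq:max}. The result is
\[
0\ge\frac{\eta(1-\eta)}2|\Xi|^2-C\mu|\Xi|\cE+\Big(\frac\mu C-C\mu^2\Big)\cE^2-C_Z(1+|\Xi|+\cE)+\rho .
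\]
Fix a structural $\mu$ so small that the quadratic form in $(|\Xi|,\cE)$ is positive definite. Then $\rho\le C_Z$, which is false once $\rho=\rho(Z)$ is large enough.

For this choice of $\mu$ and $\rho$, the value of $N$ at a maximum point of $G$ is bounded by a structural constant. Thus $G\le C$ on the strip. Letting $\beta\downarrow0$ proves \eqref{eq:pinch}.

\medskip\noindent\textbf{Step 4: The upper bound on effort.}
Consider a point where $N\le2C_1$ and $z_j\ge2K_1$. By \eqref{eq:FOC} and the monotonicity of $g_j'=zh_j$,
\[
z_jP+\tfrac12g_j'(2K_1)\le z_jP+h_j(z_j-m_j)=Q_j\le2C_1P^\eta .
\]
The second term on the left shows that $P\ge1/C$. The first then gives $z_j\le2C_1P^{\eta-1}\le C$. So there is a structural $\bar z$ such that $N\le2C_1$ implies $\max_jz_j\le\bar z$.

Take $Z=2\bar z$ and $\tau_0=\min\{1,(\log2)/\rho(Z)\}$. Consider the set of $t_1\in[(T-\tau_0)^+,T]$ such that $\max_jz_j\le\bar z$ on $\R^{d+1}\times[t_1,T]$. This set contains $T$ and is closed. It is also relatively open. Indeed, uniform continuity gives $\max_jz_j\le Z$ on a slightly longer strip, and there \eqref{eq:pinch} gives $N\le2C_1$. Hence $N\le2C_1$ and $z_j\le\bar z$ whenever $T-t\le\tau_0$. This proves (1).

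\medskip\noindent\textbf{Step 5: Proof of (2) when $T-t\le\tau_0$.}
All constants $C_Z$ are now structural. By (1), \eqref{eq:a1} and \eqref{eq:FOC}, we have $|b_j|+z_jP\le CP^\eta$. Since $\eta<\frac12$, it follows that
\begin{equation}\label{eq:zsmall}
z_j\le C\min\{1,P^{\eta-1}\},\qquad z_j|Q_j|+z_j^2P\le C .
\end{equation}
Choose $j$ with $p_j=p$. If $P$ exceeds a structural constant, then $z_j\le1/(2K_1)$. In that case \eqref{eq:FOC} and Lemma \ref{lem:cost}(2) give
\[
\cE\ge b_j\ge\frac{h_j}{2K_1}\ge\frac{z_j^{q-1}}C\ge\frac{P^\eta}C .
\]
Also, $S_i=z_iQ_i-\nabla_iv_{x_i}/\theta\le C+\cE$ for every $i$. Thus every coordinate direction $e$ satisfies
\begin{equation}\label{eq:coerc}
\frac{|v_{ee}|}\theta\le C(1+\cE)^{2\nu},
\end{equation}
with $\nu=\kappa$ for the $y$ direction and $\nu=\frac12$ for the $x_i$ directions.

Now let $G=\tau^\nu|v_{ee}|e^{H_1}$. This function vanishes at $t=T$ and tends to $0$ at spatial infinity. At a positive maximum, $\nabla\log|v_{ee}|=-\nabla H_1$. So \eqref{eq:sub} and \eqref{eq:H} give
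\[
0\ge\cL\log G\ge-\frac12|\nabla H_1|^2+\cL H_1-\frac\nu\tau\ge\Big(\frac\mu C-C\mu^2\Big)\cE^2-\frac C\tau .
\]
For a small structural $\mu$, this yields $\cE^2\le C/\tau$ at that point. By \eqref{eq:coerc}, $G\le C$. Letting $\beta\downarrow0$, we obtain $P\le C\tau^{-\kappa}$ and $S_i\le C\tau^{-1/2}$.

Part (1) now gives $|Q_j|\le C\tau^{-1/2}$. The bound on $v_t$ follows from \eqref{eq:HJB} and \eqref{eq:zsmall}. For the lower bound on effort, take any $j$. We may assume that $z_j\le1/(2K_1)$. Then
\[
\frac{a_j(z_j)^{2-p_j}}C\le\frac1{c_j''(a_j(z_j))}=h_j\le2K_1b_j\le CP^\eta\le C\tau^{-1/2},
\]
which is the required bound.

\medskip\noindent\textbf{Step 6: Proof of (2) when $T-t\ge\tau_0$.}
Let $e$ be a unit vector. By Step 5 and concavity, there is a structural $C$ such that $-v_{ee}-C\theta\le0$ at time $T-\tau_0$. This function is bounded. It is a subsolution for $\cL$, by \eqref{eq:sub} and $\cL\theta=0$. The coefficients of $\cL$ are bounded, so the maximum principle keeps it nonpositive at all earlier times. Hence $|D^2v|\le C\theta$ there. Lemma \ref{lem:reg}(3) and \eqref{eq:HJB} give the remaining bounds.
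\end{proof}

\section{Regularity of \texorpdfstring{$w(x,y,t)$}{w}}\label{sec:w}

We return to data that may have kinks. They can be approximated by regular data with the same $K$, so the bounds of Proposition \ref{prop:main} pass to the limit.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:UP} hold. There is a constant $C$, depending only on $d$, $K$ and the cost, with the following properties.

(i) The value function $w$ belongs to $W^{2,1}_{\infty,loc}(\R^d\times\R\times[0,T))$. For every $t<T$, the function $w(\cdot,t)$ is concave and locally $C^{1,1}$. Almost everywhere, $w$ satisfies \eqref{eq:HJB} with $\epsilon=0$, and
\begin{equation}\label{eq:main}
|w_t|+|w_{xx}|+|w_{xy}|\le C\tau^{-1/2}|w_y|,\qquad |w_{yy}|\le C\tau^{-\kappa}|w_y|,
\end{equation}
where $\tau=\min\{T-t,1\}$.

(ii) For every $(x,y,t)$ with $t<T$, there is an optimal control in $\mathcal A$, unique up to null sets. Its effort satisfies, almost surely and for almost every $s\in[t,T]$,
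\begin{equation}\label{eq:effort}
\frac1C\min\{T-s,1\}^{1/(2p_j-4)}\le\lambda_j^*(s)\le C,\qquad j=1,\dots,d .
\end{equation}
\end{theorem}

\begin{remark}
In \cite{QQ}, controls must also be adapted to the output. This restriction does not change the value. For a step control, $\B$ can be recovered from $X$ one interval at a time. The bounded optimal control is an $L^2$ limit of uniformly bounded step controls, along which $J$ converges. Thus $w$ is the function $w^0$ of \cite{QQ}. We do not claim that the optimal control itself is adapted to the output.
\end{remark}

\begin{remark}
The exponent $\frac12$ for $w_{xx}$ is sharp. By (ii), $w-f=O(\sqrt\tau)$ locally. Suppose that $\ell$ has a kink at $x$ in the direction $e_j$. For a large fixed $n$ and small $\tau$, the second difference of $w$ at $x$ with step $n\sqrt\tau\,e_j$ is then at most $-\sqrt\tau$.
\end{remark}

\section{Behavior of \texorpdfstring{$w(x,y,t)$}{w} at a kink}\label{sec:kink}

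We now describe how a kink of $\phi$ is rounded off. Near the kink, a small sensitivity $z$ buys output at a rate of order $|z|^q$, and the principal pays for the absolute deviation of $Y_T$ from the kink. This limiting problem can be solved explicitly.

For $q\in(0,1)$ and $\Lambda,k>0$, let $\kappa=(2-q)/(2(1-q))$ as in \eqref{eq:exp}, and define
\begin{equation}\label{eq:V}
R(s,\tau)=\frac{s^2+L^2\tau^{2\kappa}}{(1-q)\tau},\qquad V_{q,\Lambda,k}(s,\tau)=-k|s|+\Big(1-\frac q2\Big)\Lambda\int_0^\tau R(s,u)^{q/2}\,du .
\end{equation}
Here $L>0$ is determined by $q\Lambda\int_\R R(s,1)^{q/2-1}ds=2k$. This integral converges because $q<1$, which corresponds to $p>2$.

\begin{lemma}\label{lem:V}
The function $V=V_{q,\Lambda,k}$ satisfies $V(s,\tau)=\tau^\kappa V(\tau^{-\kappa}s,1)$ and $V_{ss}=-q\Lambda R^{q/2-1}$ for $\tau>0$. Moreover,
\begin{equation}\label{eq:Vsup}
V(s,\tau)=\sup_z\E\Big[\Lambda\int_0^\tau|z|^q\,du-k\Big|s+\int_0^\tau z\cdot d\B\Big|\Big],
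\end{equation}
where $z$ ranges over square-integrable progressive processes. For any unit vector $\mathbf n$, the supremum is unchanged if $z$ is restricted to bounded nonnegative multiples of $\mathbf n$.
\end{lemma}

The density $\varrho=-V_{ss}$ is the source solution of $\varrho_\tau=\mathrm{const}\cdot(\varrho^{m-1}\varrho_s)_s$ with $m=-1/(2p-3)$. The range $p>2$ is exactly the range $-1<m<0$ of very fast diffusion; see \cite{ERV}.

Let $\bar a_j=\lim_{z\downarrow0}z^{-q}a_j(z)$, with $q$ from \eqref{eq:exp}. This limit is positive if $p_j=p$ and zero otherwise.

\begin{theorem}\label{thm:profile}
Let Assumptions \ref{as:cost}--\ref{as:UP} hold. Suppose that the one-sided derivatives of $\phi$ at $y_0$ are $\bar\phi-k$ and $\bar\phi+k$ with $k>0$, and that $\ell$ is differentiable at $x$. Put
\[
u_0=U_P'(\ell(x)-\phi(y_0)),\qquad \Lambda=\max_{\mathbf n\ge0,\ |\mathbf n|=1}\ \sum_j\ell_{x_j}(x)\,\bar a_j\,\mathbf n_j^q>0 .
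\]

(i) For every $s\in\R$,
\[
\lim_{\tau\downarrow0}\frac{w(x,y_0+\tau^\kappa s,T-\tau)-\E f(x+\sqrt\tau\,\mathcal N,y_0)}{\tau^\kappa}=u_0\big(V_{q,\Lambda,k}(s,1)-\bar\phi s\big),
\]
where $\mathcal N$ is a standard Gaussian vector in $\R^d$.

(ii) In the sense of distributions in $s$, as $\tau\downarrow0$,
\[
-\tau^\kappa w_{yy}(x,y_0+\tau^\kappa s,T-\tau)\longrightarrow u_0\,q\Lambda\Big(\frac{s^2+L^2}{1-q}\Big)^{-(2-q)/2}.
\]
The limit is $2ku_0$ times a scaled Student density with $(p-2)/(p-1)$ degrees of freedom. In particular, the exponent $\kappa$ in \eqref{eq:main} cannot be lowered.

(iii) The optimal effort from $(x,y_0,T-\tau)$ satisfies $\tau^{-1}\E\int_{T-\tau}^T\lambda_j^*\,du=O(\tau^{1/(2p-4)})$ for every $j$. Hence the exponent in \eqref{eq:effort} is sharp for the tasks with $p_j=p$.
\end{theorem}

Finally, we show that the hypotheses on $U_P$ and on the order of the cost are needed. The control problem of Subsection \ref{sub:control} still makes sense in each of the following examples.

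\begin{proposition}\label{prop:ex}
Let $d=1$ and $\ell(x)=x$.

(1) Let Assumption \ref{as:cost} hold, let $\phi(y)=y$, and let $U_P$ be concave, increasing and Lipschitz. Then $w(x,y,t)=U_P\big(x-y+(T-t)(a_1(1)-g_1(1))\big)$. Every kink of $U_P$ therefore persists for all time.

(2) Let $U_P(u)=u$, $\phi(y)=y+|y|/2$ and $c(\lambda)=\lambda^p/p$ with $1<p<2$. There is $\tau_1>0$ such that $w(x,\cdot,t)$ is not differentiable at $0$ whenever $T-t\le\tau_1$.

(3) With the same data and $p=2$, the Lipschitz constant of $w_y(x,\cdot,t)$ on $[-1,1]$, finite or not, eventually exceeds every power of $1/(T-t)$ as $t\uparrow T$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{as:cost}--\ref{as:UP}, the principal's HJB equation turns concave data with kinks into a locally $W^{2,1}_\infty$ value function, although it is degenerate. Of the three second-order bounds on the data in \cite{QQ}, only the bound on the principal's risk aversion is needed for this class of costs. The speed at which a kink of the agent's utility disappears is set by the task whose cost is flattest at zero effort. We have not treated costs without power behavior at the origin, and for quadratic cost we give only a lower bound on the blow-up. Whether the Hessian is continuous before $T$ for data with kinks is left open.

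\begin{thebibliography}{99}\small

\bibitem{BZ} J. Backhoff-Veraguas and X. Zhang. Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.

\bibitem{BDV} A. Bovo, T. De Angelis, and S. Villeneuve. A continuous-time dynamic contracting problem with limited liability and finite horizon. arXiv:2609.18287.

\bibitem{CQQ} X. Chen, S. Qian, and G. Qiao. Classical value function regularity in optimal contract design with quadratic effort cost. arXiv:2503.08503.

\bibitem{CPT} J. Cvitani\'c, D. Possama\"{\i}, and N. Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.}, 22:1--37, 2018.

\bibitem{dMW} D. de Meza and D. C. Webb. Incentive design under loss aversion. \emph{J. Eur. Econ. Assoc.}, 5:66--92, 2007.

\bibitem{ERV} J. R. Esteban, A. Rodr\'{\i}guez, and J. L. V\'azquez. A nonlinear heat equation with singular diffusivity. \emph{Comm. Partial Differential Equations}, 13:985--1039, 1988.

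\bibitem{FFR} S. Federico, G. Ferrari, and M. Rosestolato. Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.

\bibitem{Ham} R. S. Hamilton. Three-manifolds with positive Ricci curvature. \emph{J. Differential Geom.}, 17:255--306, 1982.

\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55:303--328, 1987.

\bibitem{HT} M. Huesmann and D. Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli}, 25:2729--2757, 2019.

\bibitem{Kry} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.

\bibitem{QQ} S. Qian and G. Qiao. Regularity of a multidimensional principal--agent problem with separable effort costs. arXiv:2609.18770.

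\bibitem{San} Y. Sannikov. A continuous-time version of the principal--agent problem. \emph{Rev. Econ. Stud.}, 75:957--984, 2008.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:cost}}

\begin{proof}
The function $c_j'''$ is nonnegative, and it is positive near $0$. So $c_j''>0$ on $(0,\infty)$, and $c_j'$ is a convex increasing bijection of $[0,\infty)$. Hence $a_j$ is concave. Since $c_j$ is superlinear, $K_1a_j-g_j$ is bounded above. Next, $g_j'=zh_j=(c_j'/c_j'')\circ a_j$ is nondecreasing by log-concavity, so $g_j$ is convex. The identity $g_j''+z|h_j'|=h_j>0$ shows that $|h_j'|+g_j''>0$.

Put $\gamma_j=(p_j-2)/(p_j-1)$. Then $0<\gamma_j\le1-q$, with equality if $p_j=p$. Integrate the asymptotics of $c_j'''$ and use $|h_j'|=(c_j'''/(c_j'')^3)\circ a_j$. This gives
\[
h_j\asymp z^{-\gamma_j},\qquad |h_j'|\asymp z^{-1-\gamma_j}\qquad\text{as }z\downarrow0 .
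\]
We have $2\gamma_j\le1+\gamma_j$ and $\gamma_j/\eta=\gamma_j+\gamma_j/(1-q)\le1+\gamma_j$. This proves the remaining claims near $0$. On compact subsets of $(0,\infty)$ they follow from continuity and positivity.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}

\begin{proof}
We use the following case of the existence theory in \cite[Section 6.4]{Kry}. Let $\{L^z\}$ be a family of second-order operators with constant, uniformly bounded coefficients and a common positive ellipticity constant. Let $\{k^z\}$ be bounded in $C^2_b(\R^{d+1})$. Then, for some $\alpha\in(0,1)$, the problem
\[
u_t+\sup_z(L^zu+k^z)=0,\qquad u(\cdot,T)=0,
\]
has a solution with finite $C^{2+\alpha,1+\alpha/2}(\R^{d+1}\times[-1,T])$ norm.

Restrict the controls in \eqref{eq:HJB} to $[1/n,n]^d$. The diffusion form $\sum_j(\xi_j+z_j\xi_{d+1})^2+\epsilon\sum_{j\le d}\xi_j^2$ is then uniformly positive definite. We apply the quoted result with $k^z=L^zf$ and put $v=f+u$. By the standard verification theorem,
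\[
v(x,y,t)=\sup_z\E f\big((x,y)+\Delta^z\big).
\]
Here $z$ ranges over $[1/n,n]^d$-valued controls adapted to $(\B,\W)$. The increment $\Delta^z$ of the regularized state does not depend on $(x,y)$.

\textbf{Proof of (2).} The components of $X_T$ are concave in $(x,y,z)$, and $Y_T$ is convex. So $f(X_T,Y_T)$ is jointly concave, and $v(\cdot,t)$ is concave. By the representation above, $v$ also inherits the following properties of $f$:
\begin{itemize}
\item its Lipschitz and semiconvexity constants;
\item its negative upper bound on the slope in $y$;
\item being nondecreasing in the directions $(K_1e_j,1)$ and $(-e_j,-K_1)$.
\end{itemize}
This proves (2). It also gives $|D^2v|\le\Gamma_0\theta$, with $\Gamma_0$ independent of $n$.

\textbf{Proof of (1) and (3).} After division by $\theta$, the $j$th expression in braces in \eqref{eq:HJB} has derivative
\[
\psi_j(z)=Q_j-zP+h_j(z)(m_j-z),\qquad\text{and}\qquad \psi_j'=-(P+m_j|h_j'|+g_j'')<0 .
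\]
Suppose that $|D^2v|\le\Gamma\theta$. Since $h_j(0+)=\infty$, we have $\psi_j>0$ for $z\le1/C_\Gamma$. Since $zQ_j-z^2P\le S_j/4$, we have
\[
z\psi_j(z)\le\Gamma/4-g_j'(z)(z-K_1)<0\qquad\text{for }z\ge C_\Gamma .
\]
So the maximizer over $[0,\infty)$ is unique and lies in $[1/C_\Gamma,C_\Gamma]$. Taking $n>C_{\Gamma_0}$, we see that $v$ solves the unrestricted equation.

By the implicit function theorem, $z_j$ is a $C^2$ function of $(Q_j,P,m_j)$. These arguments are uniformly continuous and stay in a compact set, so $z$ is uniformly continuous. Difference quotients and interior Schauder estimates give $Dv\in C^{2+\alpha,1+\alpha/2}_{loc}$ for $t<T$. Then $Dz$ is locally H\"older continuous, and a second application gives the same regularity for $D^2v$.

\textbf{Proof of (4).} Let $T-t\le1$. By Jensen's inequality, the slope bounds and $K_1a_j-g_j\le C$, every control has payoff at most
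\[
f\Big(x,\ y+\E\int_t^T\sum_j(g_j-K_1a_j)(z_j)\,ds\Big)\le f(x,y-C).
\]
For a lower bound, It\^o's formula with the control $z=0$ gives $v\ge\E f(x+\sqrt{(1+\epsilon)\tau}\,\mathcal N,y)$, where $\mathcal N$ is standard Gaussian. Let $u=\ell(x)-\phi(y)$. Assumption \ref{as:UP} gives $U_P(u-r)\ge U_P(u)-U_P'(u)re^{Kr}$ for $r\ge0$. Hence $v\ge U_P(u)-CU_P'(u)\ge U_P(u-C)$. For a structural $C_2$, we thus have
\[
f(x,y+C_2)\le v(x,y,t)\le f(x,y-C_2).
\]
By concavity, $\theta$ lies between the difference quotients of $-v$ over $[y-2C_2-1,y]$ and over $[y,y+1]$. Therefore
\[
\frac{f(x,y-C_2-1)-f(x,y-C_2)}{2C_2+1}\le\theta\le f(x,y-C_2)-f(x,y+C_2+1).
\]
Both sides are comparable to $U_P'(u)$, and hence to $\omega$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1: Approximation of the data.}
As in \cite{QQ}, we approximate from above by Lipschitz payoffs. Extend $U_P|_{[-n,n]}$ to $\R$ by its tangent lines at $\pm n$. Let $U_P^n(u)$ be a smooth average of this extension over $[u,u+1/n]$. Let $\ell^n(x)$ be a smooth average of $\ell$ over $x+[0,1/n]^d$, and let $\phi^n(y)$ be a smooth average of $\phi$ over $[y-1/n,y]$.

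These data are regular, and they satisfy Assumptions \ref{as:data} and \ref{as:UP} with the same $K$. The payoffs $f^n$ satisfy $f^n\ge f$, converge to $f$ locally uniformly, and obey a common exponential bound. Choose $\epsilon_n\in(0,1)$ with $\sqrt{\epsilon_n}\,(1+\operatorname{Lip}f^n)\to0$. Let $v^n$ be the corresponding solutions from Lemma \ref{lem:reg}.

\textbf{Step 2: Convergence.}
Fix $(x,y,t)$ with $t<T$. For $z\in\mathcal A$, apply It\^o's formula to $v^n(X+\sqrt{\epsilon_n}\W,Y,\cdot)$. The stochastic integrals are martingales because $Dv^n$ is bounded. Hence
\[
v^n(x,y,t)\ge\E f^n(X_T+\sqrt{\epsilon_n}\W_T,Y_T)\ge J(z)-o(1).
\]
This shows that $\liminf v^n\ge w$.

Let $\mathcal K\subset\mathcal A$ consist of the controls whose efforts satisfy \eqref{eq:effort}, with the constant of Proposition \ref{prop:main}. The maximizing feedback of $v^n$ is bounded, and it is locally Lipschitz in $(x,y)$ before $T$. It therefore defines a control $z^n$ adapted to $(\B,\W)$, which satisfies \eqref{eq:effort}. Its regularized state $(X^n,Y^n)$ has exponential moments of every order, bounded uniformly in $n$. Thus
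\begin{equation}\label{eq:rep}
v^n(x,y,t)=\E f^n(X_T^n,Y_T^n)=\E f(X_T^n,Y_T^n)+o(1).
\end{equation}
Let $\hat z^n$ be obtained from $z^n$ by integrating out $\W$. Then $\hat z^n\in\mathcal K$. Write $(\hat X^n,\hat Y^n)$ for its state in \eqref{eq:state}. The stochastic Fubini theorem, the concavity of $a_j$ and the convexity of $g_j$ give
\[
\E[X_T^n\mid\B]\le\hat X_T^n\ \text{ componentwise},\qquad \E[Y_T^n\mid\B]\ge\hat Y_T^n .
\]
Jensen's inequality yields $\E f(X_T^n,Y_T^n)\le J(\hat z^n)$. We conclude that
\[
\lim_nv^n(x,y,t)=\sup_{\mathcal K}J=w(x,y,t).
\]

\textbf{Step 3: Proof of (i).}
By the first equality in \eqref{eq:rep}, the $v^n$ are locally bounded, uniformly in $n$. By concavity, so are the $Dv^n$. Proposition \ref{prop:main} and $|v^n_{x_ix_j}|^2\le v^n_{x_ix_i}v^n_{x_jx_j}$ show that the $v^n$ satisfy \eqref{eq:main}. Hence they are bounded in $W^{2,1}_\infty$ on compact subsets of $\{t<T\}$. It follows that $v^n\to w$ and $Dv^n\to Dw$ locally uniformly there, while $v_t^n$ and $D^2v^n$ converge locally weakly-$*$ in $L^\infty$. This gives the stated regularity and \eqref{eq:main}.

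By stability of viscosity solutions, $w$ solves \eqref{eq:HJB} with $\epsilon=0$ and controls restricted to $[0,Z]^d$, for every large integer $Z$. A function in $W^{2,1}_{\infty,loc}$ has a second-order parabolic expansion almost everywhere, so these equations hold almost everywhere. We then let $Z\to\infty$.

\textbf{Step 4: Proof of (ii).}
The set $\mathcal K$ is convex, closed and bounded in $L^2$. On $\mathcal K$, the functional $J$ is concave, and it is norm continuous by the exponential moment bounds. It is therefore weakly upper semicontinuous and attains its supremum, which equals $w$ by Step 2.

Suppose that two optimal controls in $\mathcal A$ differ on a set of positive measure. Their midpoint is admissible. It gives a terminal output at least as large as the average of theirs, and a terminal promised utility no larger than the average of theirs. Each $g_j-a_j$ is strictly convex by Lemma \ref{lem:cost}, so one of these inequalities is strict with positive probability. Since $f$ is concave and strictly monotone in each variable, the midpoint has a strictly larger payoff. This is a contradiction.
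\end{proof}

\section{Proof of Lemma \ref{lem:V}}

From here on, constants may depend on all fixed parameters, but not on $\tau$.

\begin{proof}
Since $2\kappa-1=1/(1-q)$, direct differentiation gives $2R_\tau=RR_{ss}+(q/2-1)R_s^2$. This identity is equivalent to each of
\begin{equation}\label{eq:R}
\Big(1-\frac q2\Big)\partial_{ss}R^{q/2}=-q\,\partial_\tau R^{q/2-1},\qquad \partial_\tau R^{q/2}=\frac12R\,\partial_{ss}R^{q/2}.
\end{equation}
The relation $R(s,\tau)=\tau^{2\kappa-1}R(\tau^{-\kappa}s,1)$ gives the scaling of $V$. It also shows that $q\Lambda R(\cdot,\tau)^{q/2-1}$ has mass $2k$ and tends to $2k\delta_0$ as $\tau\downarrow0$.

Integrate the first identity in \eqref{eq:R} over time. The resulting Dirac mass cancels the one coming from $-k|s|$, so $V_{ss}=-q\Lambda R^{q/2-1}$. Hence $V$ is $C^{2,1}$ for $\tau>0$ and concave in $s$. From \eqref{eq:V},
\begin{equation}\label{eq:Vbound}
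0\le V+k|s|\le C\big(\tau^{1-q/2}|s|^q+\tau^\kappa\big)\le C'\tau R^{q/2}.
\end{equation}
Together with concavity, this gives $|V_s|\le k$. Moreover,
\[
V_\tau=\Big(1-\frac q2\Big)\Lambda R^{q/2}=\max_{r\ge0}\Big\{\Lambda r^q+\frac{r^2}2V_{ss}\Big\},
\]
and the maximum is attained at $r=\sqrt R$. It\^o's formula now shows that $V$ dominates the right side of \eqref{eq:Vsup}.

For the converse we may take $\tau=1$, by scaling. Fix $\delta\in(0,1)$ and solve the Lipschitz equation
\[
dM_u=\sqrt{R(M_u,1-u)}\ \mathbf n\cdot d\B_u,\qquad M_0=s,\qquad 0\le u\le1-\delta .
\]
Let $\varsigma=(1-\delta)\wedge\inf\{u:|M_u|\ge n\}$. Use the control $z=\sqrt R\,\mathbf n$ before $\varsigma$ and $z=0$ afterwards. This control is bounded. By It\^o's formula, its payoff is
\[
V(s,1)-\E\big[V(M_\varsigma,1-\varsigma)+k|M_\varsigma|\big].
\]
By dominated convergence and \eqref{eq:Vbound}, the limit of the expectation as $n\to\infty$ is at most $C'\delta\,\E R(M_{1-\delta},\delta)^{q/2}$. By the second identity in \eqref{eq:R}, the process $R(M_u,1-u)^{q/2}$ is a positive local martingale. The limit is therefore at most $C'\delta R(s,1)^{q/2}$. Let $\delta\downarrow0$.
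\end{proof}

\section{Proof of Theorem \ref{thm:profile}}

\begin{proof}
\textbf{Step 1: Expansion of the payoff.}
By Theorem \ref{thm:main}(ii), we may restrict to controls with values in a fixed box $[0,Z]^d$. Start from $(x,y_0+\tau^\kappa s)$ at time $T-\tau$. All time integrals below are over $[T-\tau,T]$. Put
\[
X^0=x+\B_T,\qquad M=\tau^\kappa s+\int z\cdot d\B,\qquad \Delta=f(X_T,Y_T)-f(X^0,y_0).
\]
By the exponential martingale inequality, the event $\{|\B_T|+|M|>\tau^{1/4}\}$ has probability at most $C\exp(-\tau^{-1/2}/C)$. By the Cauchy--Schwarz inequality, it contributes $o(\tau^\kappa)$ to each expectation below, uniformly in $z$.

Outside this event we use three facts. The function $U_P'$ is continuous. The supergradients of $\ell$ converge to $\nabla\ell(x)$ at $x$. Finally, $\phi(y_0+u)-\phi(y_0)=\bar\phi u+k|u|+o(u)$. They give
\[
\frac\Delta{u_0}=\sum_j\big(\ell_{x_j}(x)+o(1)\big)\int a_j(z_j)-\bar\phi M-(k+o(1))|M|+O\Big(\sum_j\int g_j(z_j)\Big),
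\]
where the $o(1)$ terms are uniform in the control and in the sample point.

Fix $q'\in(q,1)$. Since $g_j(z)\le za_j(z)$, for every $\delta>0$ we have
\[
|a_j(z)-\bar a_jz^q|+g_j(z)\le\delta z^q+C_\delta z^{q'}\qquad\text{on }[0,Z].
\]
Write $I(z)=u_0^{-1}\E\Delta+\bar\phi\tau^\kappa s$, and note that $\E M=\tau^\kappa s$. For every $\delta\in(0,k/2)$ and all small $\tau$, we obtain, uniformly in $z$,
\begin{equation}\label{eq:expand}
\Big|I(z)-\E\Big[\int\sum_j\ell_{x_j}(x)\bar a_jz_j^q-k|M|\Big]\Big|\le\E\Big[\delta\int|z|^q+C_\delta\int|z|^{q'}+\delta|M|\Big]+\delta\tau^\kappa .
\end{equation}
Let $\kappa'>\kappa$ be the exponent associated with $q'$. We will use
\begin{equation}\label{eq:kappa}
1-\frac{q'}2+\kappa q'=(1-q')\kappa'+q'\kappa>\kappa .
\end{equation}

\textbf{Step 2: Proof of (i).}
We have $\sum_j\ell_{x_j}(x)\bar a_jz_j^q\le\Lambda|z|^q$. So \eqref{eq:expand} and Lemma \ref{lem:V} give
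\begin{equation}\label{eq:upper}
I(z)\le V_{q,\Lambda+\delta,k-2\delta}(\tau^\kappa s,\tau)+V_{q',C_\delta,\delta}(\tau^\kappa s,\tau)+\delta\tau^\kappa .
\end{equation}
By \eqref{eq:Vbound} and \eqref{eq:kappa}, the second term is bounded above by $o(\tau^\kappa)$. Divide by $\tau^\kappa$, let $\tau\downarrow0$, and then let $\delta\downarrow0$. Since $V$ is continuous in $(\Lambda,k)$, we get
\[
\limsup_{\tau\downarrow0}\tau^{-\kappa}\sup_zI(z)\le V_{q,\Lambda,k}(s,1).
\]

For the lower bound, let $\mathbf n$ attain the maximum that defines $\Lambda$. Take a bounded control $r\mathbf n$ on $[0,1]$ that is nearly optimal in \eqref{eq:Vsup}. Transfer it to $[T-\tau,T]$ by Brownian scaling and multiply it by $\tau^{\kappa-1/2}$. For small $\tau$, the resulting control $z$ takes values in $[0,Z]^d$. In law, both $M$ and $\int|z|^q$ are $\tau^\kappa$ times their values on $[0,1]$. By \eqref{eq:kappa}, $\int|z|^{q'}=o(\tau^\kappa)$. Inserting $z$ into \eqref{eq:expand} and letting $\tau$ and then $\delta$ tend to $0$ gives the matching lower bound.

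\textbf{Step 3: Proof of (ii) and (iii).}
The functions of $s$ in (i) are concave, so they converge locally uniformly. Their second derivatives therefore converge as distributions, and Lemma \ref{lem:V} identifies the limit. Since $w_y$ is locally bounded up to time $T$, no smaller exponent is possible in \eqref{eq:main}.

Now take $s=0$ and let $z$ be optimal. The zero control gives $I=0$, so $I(z)\ge0$. Repeating the derivation of \eqref{eq:upper} with $\E\int|z|^q$ added to both sides, we get
\[
\E\int|z|^q\le V_{q,\Lambda+\delta+1,k-2\delta}(0,\tau)+V_{q',C_\delta,\delta}(0,\tau)+\delta\tau^\kappa=O(\tau^\kappa).
\]
Part (iii) follows, because $a_j(z_j)\le C|z|^q$ on the box and $\kappa-1=1/(2p-4)$.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}

\begin{proof}
We drop the index $j=1$ and write $\tau=T-t$.

\textbf{Proof of (1).} We have $X_T-Y_T=x-y+\int(a-g)(z)\,ds+\int(1-z)\,d\B$. Since $(a-g)'=(1-z)h$, the function $a-g$ is largest at $z=1$. Jensen's inequality gives the upper bound, and the control $z\equiv1$ attains it.

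\textbf{Proof of (2).} Let $M_u=y+\int_t^uz\,d\B$. Since $\phi'\ge\frac12$, we have $\phi(Y_T)\ge\phi(M_T)+\frac12\int g(z)\,ds$. Using the zero control for the lower bound, we obtain, for every $p>1$,
\begin{equation}\label{eq:sandwich}
-\frac{|y|}2\le w(x,y,t)-x+y\le\sup_z\E\Big[\int_t^T\Big(a-\frac g2\Big)(z)\,ds-\frac{|M_T|}2\Big].
\end{equation}
Here $(a-g/2)(z)=z^{1/(p-1)}(1-z/(2p))$. Hence
\begin{equation}\label{eq:power}
(a-g/2)(z)\le C_rz^r\qquad\text{for all }z>0\text{ and }0\le r\le\frac1{p-1}.
\end{equation}

Let $1<p<2$. Choose $r\in(1,2)$ with $r\le1/(p-1)$, and put
\[
\vartheta=\frac{2-r}r\in(0,1),\qquad \chi(s)=\int_0^{|s|}(1-u^{1-\vartheta})^+\,du .
\]
Then $\chi''=-(1-\vartheta)|s|^{-\vartheta}$ for $0<|s|<1$, and $\chi''=0$ for $|s|>1$. We apply \eqref{eq:power} with the exponents $r$ and $0$. For $s\notin\{0,\pm1\}$, this gives
\[
\sup_{z\ge0}\Big\{\Big(a-\frac g2\Big)(z)+\frac{z^2}{16}\chi''(s)\Big\}\le C\min\{|s|,1\}\le C_3\chi(s).
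\]
Let $\tau_1=1/(8C_3)$ and
\[
\bar V(s,\tau)=-\frac{|s|}2+\frac18\Big(1+\frac\tau{\tau_1}\Big)\chi(s),\qquad 0\le\tau\le\tau_1 .
\]
This function is concave and Lipschitz in $s$, nondecreasing in $\tau$, and lies between $-|s|/2$ and $-|s|/4$. For $s\notin\{0,\pm1\}$ and all $z\ge0$, it satisfies
\[
\bar V_\tau\ge(a-g/2)(z)+\tfrac12z^2\bar V_{ss}.
\]
Apply the It\^o--Tanaka formula to $\bar V(M_u,T-u)$. The local time term at $0$ is nonpositive. By the occupation time formula, $z=0$ almost everywhere on $\{M\in\{0,\pm1\}\}$. It follows that the right side of \eqref{eq:sandwich} is at most $\bar V(y,\tau)$. Therefore
\[
-\frac{|y|}2\le w(x,y,t)-x+y\le-\frac{|y|}4\qquad\text{for }\tau\le\tau_1,
\]
and $w(x,\cdot,t)$ is not differentiable at $0$.

\textbf{Proof of (3).} Let $p=2$. Take any $r\in(0,1)$ and put $\kappa_r=(2-r)/(2(1-r))$. By \eqref{eq:sandwich}, \eqref{eq:power}, Lemma \ref{lem:V}, \eqref{eq:Vbound} and Young's inequality,
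\[
-\frac{|y|}2\le w(x,y,t)-x+y\le V_{r,C_r,1/2}(y,\tau)\le-\frac{|y|}4+C_r'\tau^{\kappa_r}.
\]
With $\delta=8C_r'\tau^{\kappa_r}$, this yields $w(x,\delta,t)+w(x,-\delta,t)-2w(x,0,t)\le-\delta/4$. So the Lipschitz constant of $w_y(x,\cdot,t)$ on $[-\delta,\delta]$ is at least $1/(4\delta)$. The claim follows, because $\kappa_r\to\infty$ as $r\uparrow1$.
\end{proof}

\end{document}
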